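\documentclass[11pt]{amsart}

\usepackage{amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Color symmetry breaking from Jensen's inequality]{Color symmetry breaking in the many-color \\ Potts spin glass from Jensen's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mourrat proved that the Potts spin glass with $\kappa \ge 58$ colors breaks the color symmetry on an explicit interval of inverse temperatures. We derive his two free-energy bounds, with the same constants, from two applications of Jensen's inequality. The argument is self-contained, and the conclusion extends to every inverse temperature to the right of his interval.
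\end{abstract}

\maketitle

Fix a number of colors $\kappa \ge 2$ and a family $(g_{ij})_{i,j \ge 1}$ of independent standard Gaussians. For $N \ge 1$, $\sigma \in \{1,\ldots,\kappa\}^N$ and $\beta \ge 0$, the energy and the free energy of the Potts spin glass are
\begin{equation}
\label{e.def}
H_N(\sigma) := \frac{1}{\sqrt N} \sum_{i,j=1}^N g_{ij} \1_{\{\sigma_i = \sigma_j\}},
\qquad
F_N(\beta) := \frac 1 N \E \log \sum_{\sigma} e^{\beta H_N(\sigma)}.
\end{equation}
We ask whether this free energy is accounted for by the configurations that use all colors equally often. For $\ep > 0$, write $\Sigma_N(\ep)$ for the set of configurations in which the proportion of each color is within $\ep$ of $1/\kappa$. This set is non-empty for large $N$, and the \emph{balanced free energy} is
\begin{equation*}
f(\beta) := \lim_{\ep \to 0} \limsup_{N \to \infty} \frac 1 N \E \log \sum_{\sigma \in \Sigma_N(\ep)} e^{\beta H_N(\sigma)}.
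\end{equation*}
The color symmetry is \emph{broken} at $\beta$ if $\liminf_{N \to \infty} F_N(\beta) > f(\beta)$.

In \cite{mourrat}, the number $f(\beta)$ is written in a variational form, which we recall only so that the statements can be compared. Let $\Pi$ be the set of left-continuous non-decreasing paths $\pi$ from $[0,1]$ to the positive semidefinite $\kappa$-by-$\kappa$ matrices with $\pi(0) = 0$ and $\pi(1) = \kappa^{-1} \mathrm{Id}$. Let $\mathcal P_\beta$ be the Parisi functional of \cite[(31)]{panchenko} for equal color proportions, minimized over its Lagrange multiplier $\lambda$.

\begin{theorem}[\cite{panchenko}]
\label{t.parisi}
For every $\beta \ge 0$, we have $f(\beta) = \inf_{\pi \in \Pi} \mathcal P_\beta(\pi)$.
\end{theorem}

Bates and Sohn \cite{bates} suggested that the color symmetry is never broken, and Mourrat \cite[Theorem~2]{mourrat} disproved this. The next theorem is his, except that he also requires $\frac{3\sqrt\pi}{2\kappa} \beta < 1 + \sqrt{\delta}$ in \eqref{e.crit}.

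\begin{theorem}[Color symmetry breaking]
\label{t.main}
For all $\kappa \ge 2$, $N \ge 1$ and $\beta \ge 0$,
\begin{equation}
\label{e.lower}
F_N(\beta) \ge \left( \frac{N-1}{N} \right)^{3/2} \frac{2\beta}{3\sqrt\pi}
\end{equation}
and
\begin{equation}
\label{e.upper}
f(\beta) \le \log \kappa + \frac{\beta^2}{2\kappa}.
\end{equation}
Moreover, $\liminf_{N \to \infty} F_N(\beta) > f(\beta)$ whenever
\begin{equation}
\label{e.crit}
\delta := 1 - \frac{9\pi \log \kappa}{2\kappa} > 0
\quad \text{ and } \quad
\frac{3\sqrt\pi}{2\kappa} \beta > 1 - \sqrt{\delta}.
\end{equation}
\end{theorem}

\begin{proof}
We obtain \eqref{e.lower} by moving an expectation inside a maximum, and \eqref{e.upper} by moving an expectation inside a logarithm.

Let $M_n := \max_{\sigma \in \{1,2\}^n} \sqrt n H_n(\sigma)$. Maximizing first over the color of the last spin gives
\begin{equation}
\label{e.recursion}
M_{n+1} = g_{n+1,n+1} + \max_{\sigma \in \{1,2\}^n} \left[ \sqrt n H_n(\sigma) + \max\big(X_1(\sigma), X_2(\sigma)\big) \right],
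\end{equation}
where $X_k(\sigma) := \sum_{i=1}^n (g_{i,n+1} + g_{n+1,i}) \1_{\{\sigma_i = k\}}$. For each fixed $\sigma$, these two variables are centered and their difference is Gaussian with variance $2n$. Since $2\max(x,y) = x + y + |x-y|$, we get
\begin{equation*}
\E \max\big(X_1(\sigma), X_2(\sigma)\big) = \frac 1 2 \E |X_1(\sigma) - X_2(\sigma)| = \sqrt{\frac n \pi},
\end{equation*}
whatever $\sigma$ is. Now average \eqref{e.recursion} over the couplings that involve the site $n+1$, none of which appears in $H_n$. Moving this average inside the maximum over $\sigma$ yields $\E M_{n+1} \ge \E M_n + \sqrt{n/\pi}$. As $\E M_1 = 0$,
\begin{equation*}
\E M_N \ge \sum_{n=1}^{N-1} \sqrt{\frac n \pi} \ge \int_0^{N-1} \sqrt{\frac x \pi} \, \mathrm d x = \frac{2 (N-1)^{3/2}}{3\sqrt\pi}.
\end{equation*}
One term of the sum over $\sigma$ in \eqref{e.def} equals $e^{\beta M_N/\sqrt N}$, so \eqref{e.lower} follows.

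If $\sigma \in \Sigma_N(\ep)$, then for each $i$ there are at most $N(\kappa^{-1} + \ep)$ indices $j$ with $\sigma_j = \sigma_i$. The centered Gaussian $H_N(\sigma)$ thus has variance at most $N(\kappa^{-1} + \ep)$, and
\begin{equation*}
\E \log \sum_{\sigma \in \Sigma_N(\ep)} e^{\beta H_N(\sigma)}
\le \log \sum_{\sigma \in \Sigma_N(\ep)} \E e^{\beta H_N(\sigma)}
\le N \log \kappa + \frac{N\beta^2}{2} \left( \frac 1 \kappa + \ep \right).
\end{equation*}
This proves \eqref{e.upper}.

Finally, let $\delta > 0$. Completing the square in \eqref{e.upper} gives
\begin{equation*}
\frac{2\beta}{3\sqrt\pi} - f(\beta) \ge \frac{2\kappa}{9\pi} \left[ \delta - \left( \frac{3\sqrt\pi}{2\kappa} \beta - 1 \right)^2 \right],
\end{equation*}
so $f(\beta)/\beta < \frac{2}{3\sqrt\pi}$ when $|\frac{3\sqrt\pi}{2\kappa} \beta - 1| < \sqrt\delta$. This persists for all larger $\beta$: the $\ell^\beta$ norm of the vector $(e^{H_N(\sigma)})_{\sigma \in \Sigma_N(\ep)}$ is non-increasing in $\beta > 0$, and hence so is $f(\beta)/\beta$. Comparing with \eqref{e.lower} completes the proof.
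\end{proof}

The condition $\delta > 0$ holds exactly when $\kappa \ge 58$. In this case $1 - \sqrt\delta < 1 - \delta$, so \eqref{e.crit} covers every $\beta \ge 3\sqrt\pi \log \kappa$.

Theorem~\ref{t.parisi} played no role in the proof; it only allows us to read $\inf_\Pi \mathcal P_\beta$ for $f(\beta)$. The variational form of \eqref{e.upper} can also be checked without it, as in \cite{mourrat}: with $r = 1$, $\lambda = 0$ and $x_0 \to 1$, the expression in \cite[(28)]{panchenko} tends to $\log(\kappa e^{\beta^2/\kappa}) - \frac{\beta^2}{2\kappa}$, which is the right side of \eqref{e.upper}. To say something about balanced configurations, that computation must be combined with Guerra's interpolation bound \cite[Section~2]{panchenko}, which the proof above avoids.

We add a complement that is not needed for Theorem~\ref{t.main}: \emph{the color symmetry is broken whenever $\kappa \ge 28$ and $\beta \ge \sqrt{2\kappa \log \kappa}$.} To see this, we color the sites one at a time with five colors. Suppose that $n$ sites have been colored, $n_k$ of them with color $k$. Conditionally on the past, we can write $X_k = \sqrt{2n_k}\, z_k$ with $z_1,\ldots,z_5$ independent standard Gaussians, drawing $z_k$ afresh if $n_k = 0$. Give the site $n+1$ the color $k$ that maximizes $z_k$. The colors so produced are independent and uniform. By symmetry and the law of large numbers, the selected $X_k$ has mean
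\begin{equation*}
\frac m 5 \sum_{k=1}^5 \E \sqrt{2n_k} = (m + o(1)) \sqrt{\frac{2n}{5}},
\qquad \text{where } m := \E \max_{k \le 5} z_k.
\end{equation*}
It is classical that $m = \frac{5}{4\sqrt\pi}(1 + \frac 6 \pi \arcsin \frac 1 3) > 1.16$, see \cite{bose}. Summing over $n$, we find that
\begin{equation*}
\liminf_{N \to \infty} F_N(\beta) \ge \frac 2 3 \sqrt{\frac 2 5} \, m \beta > 0.489 \, \beta.
\end{equation*}
On the other hand, \eqref{e.upper} at $\sqrt{2\kappa \log \kappa}$ and the monotonicity of $f(\beta)/\beta$ give $f(\beta) \le \beta \sqrt{2 (\log \kappa)/\kappa} < 0.488 \, \beta$ in the stated range, which proves the claim. The value $28$ should be far from optimal: numerical estimates of the Sherrington-Kirkpatrick ground state energy already point to $21$, as noted in \cite{mourrat}.

We close with the origin of the ideas and some related work. The plan of playing two-color configurations against balanced ones is Mourrat's \cite{mourrat}. His proof is short, and the simplification offered here lies in what it rests on. For \eqref{e.lower}, he changes variables to the Sherrington-Kirkpatrick model and invokes \cite[Exercises~6.1 and~6.3]{book}, where a disorder-dependent configuration is built greedily and the joint law of the fields along it is identified. This greedy bound goes back at least to Aizenman, Lebowitz and Ruelle \cite{alr}. The recursion \eqref{e.recursion} comes from the same idea of adding one spin at a time. Exchanging the maximum with the expectation dispenses with the construction, and leaves one Gaussian integral for a deterministic configuration, in the original variables.

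The proof of \eqref{e.upper} is the standard annealed bound. Kim \cite[Section~2]{kim} applies it to the balanced model after centering the energy, which improves $\frac{\beta^2}{2\kappa}$ to $\frac{\beta^2(\kappa-1)}{2\kappa^2}$. He matches it with a second moment estimate to show that the color symmetry holds at high temperature; the fluctuations in that regime are described in \cite{dey}. He also proves that the symmetry is broken at zero temperature for $\kappa \ge 56$ \cite[Appendix~C]{kim}. For such $\kappa$, this already implies that it is broken for all sufficiently large $\beta$, as anticipated in \cite{mourrat}. Whether it is broken at zero temperature for every $\kappa \ge 3$ is asked in \cite{kim}, and is not settled here. The link between color symmetry breaking and ferromagnetism is studied in \cite{chen}, and an account of the physics literature is given in \cite{mourrat}.

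\small
\begin{thebibliography}{9}

\bibitem{alr}
M.~Aizenman, J.~L. Lebowitz, and D.~Ruelle.
Some rigorous results on the Sherrington-Kirkpatrick spin glass model.
\emph{Comm. Math. Phys.}, 112(1):3--20, 1987.

\bibitem{bates}
E.~Bates and Y.~Sohn.
Parisi formula for balanced Potts spin glass.
\emph{Comm. Math. Phys.}, 405(10):228, 2024.

\bibitem{bose}
R.~C. Bose and S.~S. Gupta.
Moments of order statistics from a normal population.
\emph{Biometrika}, 46:433--440, 1959.

\bibitem{chen}
H.-B. Chen.
Color symmetry and ferromagnetism in Potts spin glass.
arXiv:2412.20607.

\bibitem{dey}
P.~S. Dey and T.~Kang.
Fluctuations in the Potts spin glass model at high temperature.
arXiv:2610.19356.

\bibitem{book}
T.~Dominguez and J.-C. Mourrat.
\emph{Statistical mechanics of mean-field disordered systems: a Hamilton-Jacobi approach}.
Zurich Lectures in Advanced Mathematics. European Mathematical Society, 2024.

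\bibitem{kim}
H.~Kim.
Color symmetry in the Potts spin glass at high temperature.
arXiv:2603.01435.

\bibitem{mourrat}
J.-C. Mourrat.
Color symmetry breaking in the Potts spin glass.
arXiv:2409.10437.

\bibitem{panchenko}
D.~Panchenko.
Free energy in the Potts spin glass.
\emph{Ann. Probab.}, 46(2):829--864, 2018.
Equation numbers refer to arXiv:1512.00370.

\end{thebibliography}

\end{document}
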